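# The Worst-Case Rate of Outer Approximations in Multiobjective Optimization with Convex Polynomial Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence set for the efficient points of an estimated multiobjective problem can be formed by enlarging the estimated efficient set. We ask how small the enlargement can be if the image set has error $\beta$. The true problem is assumed to have a compact feasible set and convex polynomial data of degree at most $d$, with $d$ even.

For $q\ge1$ non-affine objectives and linear constraints, the worst-case radius has exactly the order $\beta^{1/b}$, where
$$b=1+(d-1)\sum_{i=0}^{q-1}(d/2)^i .$$
With $m$ additional convex polynomial constraints the exponent $d^mb$ suffices, and for $d\ge4$ it is within a factor 3 of the worst case. The upper bounds hold for any number of variables and affine objectives, with constants that depend on the problem. The lower bounds come from explicit problems with $4q+1$ objectives.

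Under linear constraints, the confidence set obtained by relaxation exceeds the set of weakly efficient points by only $O(\beta^{1/a})$, where $a=1+(d-1)q$. For quartic objectives the two exponents are $3\cdot2^q-2$ and $3q+1$.

**Keywords:** multiobjective programming, confidence sets, outer approximation, convex polynomials, lower bounds, relaxation

## 1 Introduction

When the data of a multiobjective problem are estimated, its efficient points are known only approximately. Vogel [13], building on the universal confidence sets of Pflug [7], proposes two ways to obtain a set that covers them with prescribed probability. The first is to take a neighborhood of the estimated efficient set, which yields an *outer approximation*. The second, *relaxation*, keeps every decision that cannot be improved in all objectives by more than twice the estimation error.

The radius of the neighborhood is governed by a function $\delta_2$ attached to the true problem through condition (C2) of [13]. The order of this function is left open there, with the remark that it is hard to find in general and easier under a convexity condition (VE). Since the first method uses knowledge of the true problem and the second does not, one might expect the first to give smaller sets.

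We determine the worst-case order of $\delta_2$ for convex polynomial objectives on a polytope. This class contains the Markowitz model and its extensions by even central moments of the return. For quadratics the exponent is $q+1$. From degree four on it grows exponentially in the number $q$ of non-affine objectives, whereas the exponent for relaxation grows at most linearly. With ten quartic objectives the two exponents are 3070 and 31. Thus no choice of radius, even with full knowledge of the true problem, makes the first method competitive in the worst case. Under (VE) the linear exponent is valid for the first method too.

We also allow convex polynomial constraints, without a constraint qualification. In that case our upper and lower exponents differ, for $d\ge4$ by a factor of at most 3, and we do not determine the exact value.

Hölder estimates for minimal points under assumed growth conditions are given by Bednarczuk [2]. Error bounds for solution sets are known for linear objectives [5] and strongly convex objectives [11]. For polynomial data, the explicit exponents of Borwein, Li and Yao [3] for convex inequality systems, and of Pham, Truong and Yao [8] for vector problems, depend on the number of variables. For convex quadratic systems, Wang and Pang [14] obtain exponents governed by a degree of singularity. Condition (C2) poses a different question: its constant must be uniform over the efficient set, but each efficient point may be replaced by a better-behaved one nearby.

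Several of our tools are known. The splitting of a convex polynomial in Lemma 3.1 can be found, for instance, in [10]. Lemma 3.2 uses the sign-conformal decomposition familiar from sensitivity analysis in linear programming [4]. Sorting weights into layers is an idea of layered least squares [12]. The chain of constraints in Section 5 is the usual example from the theory of error bounds, cf. [14].

Section 2 fixes the model, and Section 3 contains three lemmas. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 treats (VE) and relaxation.

## 2 Mathematical Model

The true problem is
$$(P_0)\qquad \min_{x\in\Gamma_0}f_0(x),\qquad f_0=(f^1,\dots,f^k),$$
with the componentwise order on $\mathbb R^k$. Let $d\ge2$ be even. We assume throughout:

**(P)** The set $\Gamma_0=\{x\in\Pi: f^i(x)\le0,\ k<i\le k+m\}$ is nonempty, where $\Pi=\{x\in\mathbb R^p:Gx\le g\}$ is a polytope. All $f^i$ are convex polynomials on $\mathbb R^p$ of degree at most $d$. At most $q$ of the objectives are non-affine.

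We write $F_0=f_0(\Gamma_0)$. The sets of efficient and weakly efficient points are $E_0$ and $W_0$, and their preimages in $\Gamma_0$ are $S_0$ and $S_0^W$. For a compact set $F\subset\mathbb R^k$, $E(F)$ is its set of efficient points. Further, $\operatorname{ex}(A,B)=\sup_{y\in A}\operatorname{dist}(y,B)$, $d_H$ is the Hausdorff distance, $U_r$ denotes an open $r$-neighborhood, and $\mathbf 1=(1,\dots,1)$. Positive constants $c,C$ may change from line to line and depend only on $(P_0)$ unless stated otherwise.

With $\gamma=d/2$, the relevant exponents are
$$b=1+(d-1)\sum_{i=0}^{q-1}\gamma^i,\qquad \overline b=d^mb,\qquad \underline b=b+\gamma^q(d^m-1),\qquad a=1+(d-1)q.$$
For $m=0$ we have $\underline b=\overline b=b$. For $d\ge4$ we have $\gamma^q\le b\le3\gamma^q$, and hence
$$\gamma^qd^m\le\underline b\le\overline b\le3\gamma^qd^m .$$

The condition from [13] reads as follows.

**(C2)** For each $y_0\in E_0$ there is $y_1\in E_0$ such that, with $\delta=\delta_2(\varepsilon)$, both $U_\delta\{y_1\}$ and $(U_\delta\{y_1\}-\mathbb R^k_+)\cap U_\delta F_0$ lie in $U_\varepsilon\{y_0\}$.

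For statements about solution sets we need one more condition. It holds in the Markowitz model with positive definite covariance matrix.

**(Nf)** There is no line in $\mathbb R^p$ on which $f_0$ is constant.

We use four standard facts. The first two hold for continuous convex objectives on any compact convex set.

**(F1)** A decision is weakly efficient if and only if it minimizes $\langle w,f_0\rangle$ for some $w\ge0$, $w\ne0$. If $w>0$, it is efficient.

**(F2)** The images of minimizers with weights $w>0$ are dense in $E_0$. This is the theorem of Arrow, Barankin and Blackwell [1], applied to the intersection of $F_0+\mathbb R^k_+$ with a large box.

**(F3)** If some feasible point satisfies all non-affine constraints strictly, then every minimizer of a finite convex function on $\Gamma_0$ has Lagrange multipliers [9, Theorem 28.2].

**(F4)** The distance to the nonempty solution set of a linear system is bounded by a constant times the residual. The constant depends only on the matrix [6].

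We may assume that all $m$ constraints are non-affine and that (F3) applies. Indeed, affine constraints can be absorbed into $\Pi$. A polynomial that vanishes on $\Gamma_0$ vanishes on its affine hull, so such constraints can be dropped after intersecting $\Pi$ with that hull. Each remaining constraint is negative at some feasible point, and the average of these points satisfies all of them strictly. This reduction does not increase $m$.

## 3 Convex Polynomials and Polyhedral Cones

**Lemma 3.1.** Let $\varphi$ be a convex polynomial of degree at most $d$. There are an orthogonal projection $P$ and a vector $\ell\in\ker P$ with $\varphi(x)=\varphi(Px)+\langle\ell,x\rangle$, and $P=0$ exactly when $\varphi$ is affine. For $x,x'\in\Pi$, with $h=x'-x$ and $D=\nabla\varphi(x')-\nabla\varphi(x)$,
$$\varphi(x')-\varphi(x)-\langle\nabla\varphi(x),h\rangle\ge c\|Ph\|^d,\tag{1}$$
$$\langle D,h\rangle\ge c\left(\|Ph\|^d+\|D\|^2\right).\tag{2}$$

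**Proof.** Let $V$ be the subspace of all $v$ for which $\langle\nabla\varphi(\cdot),v\rangle$ is constant. Let $P$ project onto $V^\perp$, and put $\ell=(I-P)\nabla\varphi(0)$. This gives the splitting.

For $x\in\Pi$ and a unit vector $v\perp V$, consider
$$\chi(t)=\varphi(x+tv)-\varphi(x)-t\langle\nabla\varphi(x),v\rangle=\sum_{j=2}^d\alpha_jt^j.$$
Suppose $\chi\equiv0$. Then the inequality $\varphi(x+tv)\ge\varphi(z)+\langle\nabla\varphi(z),x+tv-z\rangle$, valid for all real $t$, forces $\langle\nabla\varphi(z),v\rangle=\langle\nabla\varphi(x),v\rangle$ for every $z$. This contradicts $v\notin V$. By compactness, $\max_j|\alpha_j|\ge c$ uniformly in $x$ and $v$.

The function $\chi$ is nonnegative and nondecreasing for $t\ge0$. Equivalence of norms on polynomials therefore gives, for $0\le t\le\operatorname{diam}\Pi$,
$$\chi(t)=\max_{0\le s\le1}|\chi(st)|\ge c\max_j|\alpha_j|t^j\ge ct^d.$$
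Taking $tv=Ph$ proves (1).

Adding (1) to its counterpart with $x$ and $x'$ exchanged gives $\langle D,h\rangle\ge c\|Ph\|^d$. Also $D=Hh$, where the averaged Hessian $H$ is positive semidefinite and bounded. Hence $\|D\|^2\le C\langle D,h\rangle$, and (2) follows. □

We write $P_i,\ell_i$ for the data belonging to $f^i$. Thus $\nabla f^i=\ell_i+P_i\nabla f^i$.

**Lemma 3.2.** Let $\mathcal K$ be a polyhedral cone and $M_1,\dots,M_s$ linear maps. There is a constant $C$, depending only on these data, such that every $\zeta\in\mathcal K$ is a sum $\zeta^0+\dots+\zeta^s$ of elements of $\mathcal K$ with
$$M_i\zeta^j=0\quad(i>j),\qquad\|\zeta^j\|\le C\|M_j\zeta\|\quad(j\ge1).$$

**Proof.** Prescribing a weak sign for every coordinate of every $M_i\zeta$ divides $\mathcal K$ into finitely many polyhedral cones. Fix a finite set of generators for each. Write $\zeta=\sum_\omega t_\omega\omega$ with $t_\omega\ge0$, using the generators of a cone that contains $\zeta$.

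Assign $\omega$ to class $j$ if $j$ is the largest index with $M_j\omega\ne0$, and to class 0 if there is no such index. Let $\zeta^j$ be the partial sum over class $j$. The signs exclude cancellation, so for $j\ge1$
$$\|M_j\zeta\|_1=\sum_\omega t_\omega\|M_j\omega\|_1\ge c\sum_{\omega\text{ in class }j}t_\omega\|\omega\|\ge c\|\zeta^j\|.\qquad\square$$

**Lemma 3.3.** Let $A\subset\{1,\dots,k+m\}$, $x,x'\in\Gamma_0$ and $h=x'-x$. Then $h=v+v'$, where

- $P_iv=0$ for $i\in A$, and $\|v'\|\le C\max_{i\in A}\|P_ih\|$;
- $x+v\in\Pi$ and $x'-v\in\Pi$;
- for each constraint $i\in A$, the number $\langle\ell_i,v\rangle$ lies between $0$ and $f^i(x')-f^i(x)$.

The maximum over the empty set is $0$.

**Proof.** For constraints $i\in A$, put $\rho_i=f^i(x')-f^i(x)-\langle\ell_i,h\rangle$. Then $|\rho_i|\le C\|P_ih\|$. Let $\mathcal K$ consist of the pairs $(\tilde h,\tilde\rho)$ for which the coordinates of $G\tilde h$ and the numbers $\langle\ell_i,\tilde h\rangle+\tilde\rho_i$ have the same weak signs as for $(h,\rho)$. Only finitely many such cones occur.

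Lemma 3.2 with the single map $(\tilde h,\tilde\rho)\mapsto((P_i\tilde h)_{i\in A},\tilde\rho)$ gives $(h,\rho)=(v,0)+(v',\rho)$ and the first assertion. Both summands lie in $\mathcal K$. Hence each coordinate of $Gv$ lies between $0$ and the corresponding coordinate of $Gh$, which proves the second assertion. The third follows in the same way. □

## 4 Approximation of the Sets of Efficient Points and the Solution Sets

**Theorem 1.** Assume (P), and let $0<\beta\le1/2$.

(i) Condition (C2) holds with $\delta_2(\varepsilon)=c\,\varepsilon^{\overline b}$ for $0<\varepsilon\le1$.

(ii) Every nonempty compact $F$ with $d_H(F,F_0)\le\beta$ satisfies $\operatorname{ex}(E_0,E(F))\le C\beta^{1/\overline b}$.

(iii) Assume also (Nf). Let $\tilde f$ be continuous with $\max_j\sup_{\Gamma_0}|\tilde f^j-f^j|\le\beta$, and let $\tilde S$ be its set of efficient decisions on $\Gamma_0$. Then $\operatorname{ex}(S_0,\tilde S)\le C\beta^{1/\overline b}$.

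The perturbations need not be convex or polynomial. Suppose that compact random image sets satisfy $P\{d_H(F_n,F_0)>\beta_{n,\kappa}\}\le\mathcal H(\kappa)$ with $\beta_{n,\kappa}\le 1/2$. Then (ii) gives an outer approximation with convergence rate $C\beta_{n,\kappa}^{1/\overline b}$ and the same tail behavior function $\mathcal H$.

The proof raises the small weights of a scalarization to prescribed levels and shows that the minimizer moves by only $O(\varepsilon)$.

Fix $\varepsilon\in(0,1]$ and a minimizer $x$ of a weighted sum with positive weights. By (F3), there is $u\in\mathbb R_+^{k+m}$, positive on the objectives, with
$$0\in\sum_iu_i\nabla f^i(x)+\mathcal N_\Pi(x)$$
and $u_if^i(x)=0$ for each constraint. Here $\mathcal N_\Pi$ is the normal cone. Rescale and relabel so that $1=u_1\ge\dots\ge u_{k+m}$. Let $O$ be the set of objective indices and $N$ the set of non-affine indices. There are finitely many labelings, so the constants below can be chosen independently of the labeling.

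For $i\in N$, put $\gamma_i=d/2$ if $i$ is an objective and $\gamma_i=d$ if it is a constraint. Define
$$\varepsilon_i=\varepsilon^{\prod_{j\in N,\,j>i}\gamma_j}\quad(i\in N),\qquad \theta_i=\prod_{j\in N,\,j<i}\varepsilon_j^{d-1}\quad(1\le i\le k+m+1).$$
If $i<j$ are consecutive in $N$, then $\varepsilon_j^d\le\varepsilon_i$. Consequently
$$\theta_i\varepsilon_i^d\ \text{ is nonincreasing in }i\in N.\tag{3}$$

A product of $s$ of the numbers $\gamma_j$ is at most $d^s$ for $s\le m$, and at most $d^m\gamma^{s-m}$ for $s\ge m$. Hence the exponent of $\varepsilon$ in $\theta_{k+m+1}$ is at most
$$(d-1)\Big(\sum_{s<m}d^s+d^m\sum_{s<q}\gamma^s\Big)=\overline b-1.$$
Since the last $\varepsilon_i$ equals $\varepsilon$, we obtain
$$\theta_i\ge\varepsilon^{\overline b-1}\ \text{ for all }i,\qquad\theta_i\ge\varepsilon^{\overline b-d}\ \text{ for }i\in N.\tag{4}$$

**Lemma 4.1.** There are $u'\ge0$ and vectors $e_i\in\operatorname{range}P_i$ such that
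$$0\in\sum_i\big(u_i'\nabla f^i(x)+e_i\big)+\mathcal N_\Pi(x).\tag{5}$$
If $u_i>0$, then $\theta_i\le u_i'\le C$ and $\|e_i\|\le C\theta_{i+1}$. If $u_i=0$, then $u_i'=0$ and $e_i=0$.

**Proof.** Let $\bar G$ consist of the rows of $G$ that are active at $x$. Let $\mathcal K$ be the cone of all $((\alpha_i,z_i)_i,\lambda)$ with
$$\alpha_i\ge0,\quad z_i\in\operatorname{range}P_i,\quad\lambda\ge0,\quad\sum_i(\alpha_i\ell_i+z_i)+\bar G^T\lambda=0.\tag{6}$$
Finitely many such cones occur. Stationarity gives an element $\zeta\in\mathcal K$ with blocks $\zeta_i=u_i(1,P_i\nabla f^i(x))$. Apply Lemma 3.2, with $M_i$ the projection onto block $i$. The piece $\zeta^j$ has no nonzero block after block $j$, and $\|\zeta^j\|\le Cu_j$ for $j\ge1$.

For the indices with $u_j>0$, set $T_j=\max_{i\le j}\theta_i/u_i$, and let $\zeta'=\sum_jT_j\zeta^j\in\mathcal K$, summed over these indices. Write its blocks as $(u_i',z_i')$, and put $e_i=z_i'-u_i'P_i\nabla f^i(x)$. Then (5) holds, and the blocks with $u_i=0$ vanish. Since $T_ju_j\le1$, we have $u_i'\le C$.

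For $u_i>0$,
$$\zeta_i'=T_i\zeta_i+\sum_{j>i}(T_j-T_i)\zeta_i^j.$$
The $T_j$ are nondecreasing, so $u_i'\ge T_iu_i\ge\theta_i$. The first summand contributes nothing to $e_i$. If $T_j>T_i$, then $T_j=\theta_s/u_s$ for some $s$ with $i<s\le j$, so $T_ju_j\le\theta_{i+1}$. This gives the bound on $e_i$. □

**Lemma 4.2.** The function $\sum_{i\in O}u_i'f^i$ has a minimizer $x^1$ on $\Gamma_0$ with $\|x^1-x\|\le C\varepsilon$.

**Proof.** For $\tau>0$, let $x'$ minimize $\sum_{i\in O}u_i'f^i+\frac\tau2\|\cdot-x\|^2$ on $\Gamma_0$. Let $u_i''$ be its multipliers for the constraints, and set $u_i''=u_i'$ for $i\in O$. Put
$$h=x'-x,\qquad\Delta_i=\|P_ih\|,\qquad\mu_i=u_i'+u_i''.$$
For each constraint, complementarity and feasibility give
$$(u_i''-u_i')\big(f^i(x')-f^i(x)\big)\ge0.\tag{7}$$

For $A\subset N$, let $\eta_A=\varepsilon^{\prod_{j\in N\setminus A}\gamma_j}$. These numbers increase with $A$ and are at most $\varepsilon$.

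*Claim.* If $\Delta_i\le C_1\eta_A$ for all $i\in A$, then either $\|h\|\le C_2\eta_A$, or $\Delta_i\le C_2\eta_{A\cup\{i\}}$ for some $i\in N\setminus A$. The constant $C_2$ depends only on $C_1$ and the problem.

Write $\eta=\eta_A$. Decompose $h=v+v'$ by Lemma 3.3, so that $\|v'\|\le C\eta$. Test (5) with $x+v\in\Pi$, and test stationarity at $x'$ with $x'-v\in\Pi$. Adding the two inequalities gives
$$\tau\langle h,v\rangle+\sum_iX_i\le\sum_{i\in N\setminus A}\langle e_i,v\rangle,\qquad X_i=\langle u_i''\nabla f^i(x')-u_i'\nabla f^i(x),v\rangle.\tag{8}$$
We have $\langle h,v\rangle\ge\frac12\|h\|^2-C\eta^2$. For the $X_i$ there are four cases.

1. If $i$ is an objective that is affine or belongs to $A$, then $X_i=0$.
2. If $i$ is a constraint in $A$, then $X_i=(u_i''-u_i')\langle\ell_i,v\rangle\ge0$, by (7) and Lemma 3.3.
3. If $i$ is an objective in $N\setminus A$, then (2) and $c\|D\|^2-\|D\|\|v'\|\ge-C\eta^2$ give $X_i\ge\mu_i(c\Delta_i^d-C\eta^2)$. Here $\eta^2=\eta_{A\cup\{i\}}^d$.
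4. If $i$ is a constraint outside $A$, then (1) at both points and (7) give $\langle u_i''\nabla f^i(x')-u_i'\nabla f^i(x),h\rangle\ge c\mu_i\Delta_i^d$. Hence $X_i\ge\mu_i(c\Delta_i^d-C\eta)$. Here $\eta=\eta_{A\cup\{i\}}^d$.

The right side of (8) vanishes unless $N\setminus A$ is nonempty and its smallest element $s$ has $u_s>0$. In that case, consider $i\in N\setminus A$ with $u_i>0$. Using $\theta_{i+1}=\theta_i\varepsilon_i^{d-1}$, Young's inequality and (3), we obtain
$$\langle e_i,v\rangle\le C\theta_{i+1}(\Delta_i+\eta)\le\tfrac c2\theta_i\Delta_i^d+C\theta_s\varepsilon_s^d+C\theta_s\varepsilon_s^{d-1}\eta,$$
where $c$ is the constant in cases 3 and 4. We know that $\theta_i\le\mu_i$ and $\theta_s\le\mu_s$. Moreover $\eta\le\eta_{A\cup\{s\}}$. Also $\varepsilon_s\le\eta_{A\cup\{s\}}$, because all other elements of $N\setminus A$ come after $s$. Thus (8) implies
$$\tau\|h\|^2+\sum_{i\in N\setminus A}\mu_i\Delta_i^d\le C\Big(\tau\eta_A^2+\sum_{i\in N\setminus A}\mu_i\eta_{A\cup\{i\}}^d\Big).$$
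Since $\tau>0$, comparing the terms proves the claim.

Start with $A=\emptyset$ and apply the claim at most $q+m+1$ times. This gives $\|x'-x\|\le C\varepsilon$ with $C$ independent of $\tau$. Any cluster point of $x'$ as $\tau\to0$ is the required minimizer. □

For an exponent $t\ge1$ we introduce the following property.

**(D$_t$)** For each $x^0\in S_0$ and $\varepsilon\in(0,1]$ there is $x^1\in S_0$ with $\|f_0(x^1)-f_0(x^0)\|\le C\varepsilon$ such that, for all $x\in\Gamma_0$,
$$f_0(x)\le f_0(x^1)+\varepsilon^t\mathbf 1\quad\Longrightarrow\quad\|f_0(x)-f_0(x^1)\|\le C\varepsilon.$$
Under (Nf), the same bounds hold for $\|x^1-x^0\|$ and $\|x-x^1\|$.

**Lemma 4.3.** Property (D$_{\overline b}$) holds.

**Proof.** By (F2), there is a minimizer with positive weights whose image lies within $\varepsilon$ of $f_0(x^0)$.

Under (Nf), this minimizer can also be chosen within $\varepsilon$ of $x^0$. To see this, let $x^*$ be a cluster point of an approximating sequence, so that $f_0(x^*)=f_0(x^0)$. The midpoint of $x^*$ and $x^0$ cannot dominate $x^0$. By (1), $P_i(x^*-x^0)=0$ for all objectives, and therefore $\langle\ell_i,x^*-x^0\rangle=0$. Now (Nf) gives $x^*=x^0$.

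Apply Lemmas 4.1 and 4.2 to this minimizer to obtain $u'$ and $x^1$. The point $x^1$ is efficient by (F1). Suppose that $r_i=f^i(x)-f^i(x^1)\le\varepsilon^{\overline b}$ for all $i\in O$. Optimality of $x^1$ and (1) give
$$0\le c\sum_{i\in O}u_i'\|P_i(x-x^1)\|^d\le\sum_{i\in O}u_i'r_i\le C\varepsilon^{\overline b}.\tag{9}$$
In particular, $u_i'r_i\ge-\sum_{j\in O\setminus\{i\}}u_j'r_j\ge-C\varepsilon^{\overline b}$. By (4), we conclude that $|r_i|\le C\varepsilon$ and $\|P_i(x-x^1)\|\le C\varepsilon$.

It follows that $|\langle\ell_i,x-x^1\rangle|\le C\varepsilon$ as well. Under (Nf), the linear map $v\mapsto(P_iv,\langle\ell_i,v\rangle)_{i\in O}$ is injective, so $\|x-x^1\|\le C\varepsilon$. □

**Proof of Theorem 1.** We use only (D$_t$), with $t=\overline b$. Let $y_0=f_0(x^0)\in E_0$ and $y_1=f_0(x^1)$.

(i) Apply (D$_t$) with $\varepsilon'=c'\varepsilon$, and put $\delta=(\varepsilon')^t/2$. A point of $(U_\delta\{y_1\}-\mathbb R_+^k)\cap U_\delta F_0$ lies within $\delta$ of some $y\in F_0$ with $y\le y_1+2\delta\mathbf 1$. It is therefore within $\delta+2C\varepsilon'$ of $y_0$. The same holds for the points of $U_\delta\{y_1\}$. For small $c'$ this distance is less than $\varepsilon$.

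(ii) Let $\varepsilon^t=2\beta$. Choose a point of $F$ within $\beta$ of $y_1$, and a point $\tilde y\in E(F)$ below it. Choose $y\in F_0$ within $\beta$ of $\tilde y$. Then $y\le y_1+2\beta\mathbf 1$, so $\|\tilde y-y_0\|\le C\varepsilon$.

(iii) With the same $\varepsilon$, choose $x\in\tilde S$ with $\tilde f(x)\le\tilde f(x^1)$. Then $f_0(x)\le f_0(x^1)+2\beta\mathbf 1$, so $\|x-x^0\|\le C\varepsilon$. □

## 5 A Lower Bound for the Convergence Rate

**Theorem 2.** For every even $d\ge2$, every $q\ge1$ and every $m\ge0$, there is a problem satisfying (P), with $4q+1$ objectives, that has the following properties.

(i) For every sufficiently small $\beta>0$, adding a convex function of absolute value at most $\beta$ on $\Gamma_0$ to one objective produces a problem whose efficient set $\tilde E$ and solution set $\tilde S$ satisfy
$$\operatorname{ex}(E_0,\tilde E)\ge c\beta^{1/\underline b},\qquad\operatorname{ex}(S_0,\tilde S)\ge c\beta^{1/\underline b}.$$

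(ii) Estimate one linear coefficient, whose true value is $0$, by the mean of $n$ independent symmetric random signs. Let $E_n$ be the resulting efficient set. For large $n$, every deterministic radius $r_n$ with $P\{E_0\subset U_{r_n}E_n\}\ge0.9$ satisfies
$$r_n\ge c\,n^{-1/(2(\underline b-1))}.$$

For $m=0$ the problem satisfies (Nf).

For $m=0$, therefore, the exponent in all three parts of Theorem 1 is optimal. For part (i), note that (C2) with $\delta_2(\varepsilon)>\beta$ implies $E_0\subset U_\varepsilon E(F)$ whenever $d_H(F,F_0)\le\beta$.

The construction has $q$ levels. Each level turns a displacement $s^{d/2}$ on the preceding level into a displacement $s$, provided a parameter on that level has size $s$. Additional chains of variables carry each parameter to the last level, where it becomes visible in the objective values.

**Proof.** *Step 1: the building block.* Let $\nu=\gamma-1$ and $R^2=t^2+\alpha^2+z^2$, and define
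$$\psi(t,\alpha,z)=K(t^2+\alpha^2)-t(t+\alpha)^\nu z+R^d.$$
The Hessian of $R^d$ is at least $dR^{2\nu}I$. The middle term is homogeneous of degree $\nu+2$ and linear in $z$. Its second derivative in a direction $v$ is therefore bounded in absolute value by
$$CR^\nu\|(v_1,v_2)\|\|v\|\le R^{2\nu}\|v\|^2+C'(v_1^2+v_2^2).$$
For large $K=K(d)$, the Hessian of $\psi$ is at least $(d-1)R^{2\nu}I$. Hence $\psi$ is a strictly convex polynomial of degree $d$. Note that
$$\partial_z\psi=d\,zR^{2\nu}-t(t+\alpha)^\nu,\qquad\partial_t\psi(0,0,0)=0.$$
A constant $\eta\in(0,1/2]$, depending on $d$ and $q$, will be chosen in Step 4. Given $\eta$, choose $\rho\in(0,1]$ such that $|\partial_t\psi|\le\eta$ on $[0,\rho]^3$.

*Step 2: the problem.* The variables are $\xi_0,\dots,\xi_m$ and $z_{i,l}$ for $0\le i\le l\le q$, with the identification $\xi_m=z_{0,0}$. All variables range over $[0,\rho]$. The further constraints are
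$$\xi_j^d\le\xi_{j-1},\qquad j=1,\dots,m.$$
They hold strictly when all $\xi_j=\rho/2$. The objectives are $\varphi^0=\xi_0$, the functions
$$\varphi^l=-z_{0,l-1}+\sum_{i=0}^{l-1}\psi(z_{i,l-1},z_{l,l},z_{i,l}),\qquad l=1,\dots,q,$$
and the $3q$ affine functions
$$\pm z_{l,l}\quad(1\le l\le q),\qquad-z_{0,q},\qquad-z_{0,q}+\eta z_{i,q}\quad(1\le i\le q-1).$$
The variables $z_{0,q},\dots,z_{q,q}$ are fixed linear functions of these last objective values. For $m=0$, every variable occurs in some $\psi$, so strict convexity gives (Nf).

*Step 3: an efficient decision.* For small $\varepsilon$, set $\tau_q=2\varepsilon$. For $l=q,\dots,2$, choose $\tau_{l-1}\in(0,2\tau_l]$ with
$$\partial_z\psi(\tau_{l-1},\tau_l,\tau_l)=0.$$
Such a root exists, because $t\mapsto\partial_z\psi(t,\tau,\tau)$ is positive at $t=0$ and, for small $\tau$, nonpositive at $t=2\tau$. Let $x^\varepsilon$ have coordinates $\xi_j=0$, $z_{0,l}=0$, and $z_{i,l}=\tau_l$ for $1\le i\le l$.

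Suppose that $x$ is feasible and $f_0(x)\le f_0(x^\varepsilon)$. The affine objectives force $z_{l,l}=\tau_l$ and $\xi_0=0$. The constraints then force all $\xi_j=0$. Assume that the variables of level $l-1$ agree with those of $x^\varepsilon$. Then $\varphi^l$ is strictly convex in $z_{0,l},\dots,z_{l-1,l}$ and stationary at the values of $x^\varepsilon$. So level $l$ agrees too. By induction $x=x^\varepsilon$, and hence $x^\varepsilon\in S_0$.

*Step 4: the perturbed problem.* Replace $\varphi^0$ by $\xi_0+\sigma\pi(z_{0,q})$, where $\sigma>0$ and either $\pi(z)=-z$ or $\pi(z)=\max(\varepsilon-z,0)$. We claim that there is $C_0$ such that, for small $\varepsilon$ and $\sigma\ge C_0\varepsilon^{\underline b-1}$, no efficient decision of the new problem satisfies
$$z_{0,q}<\varepsilon,\qquad\varepsilon<z_{i,q}<3\varepsilon\quad(1\le i\le q).\tag{10}$$

Condition (10) is an open condition on the objective values. By (F2), it suffices to consider a minimizer with positive weights that satisfies (10). At such a point $\pi'=-1$. Let $w_l$ be the weight of $\varphi^l$ for $0\le l\le q$, and let $w_{q+1}$ be the total weight of the affine objectives containing $-z_{0,q}$. Put
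$$s_l=\varepsilon^{\gamma^{q-l}},\qquad T_{i,l}=\partial_z\psi(z_{i,l-1},z_{l,l},z_{i,l})\quad(0\le i<l).$$

We prove by downward induction on $l$ that
$$z_{0,l}\le Cs_l,\qquad cs_l\le z_{i,l}\le Cs_l\quad(1\le i\le l).\tag{11}$$
The constants in this induction, including those implicit in $\asymp$, depend only on $d$ and $q$. For $l=q$, (11) follows from (10).

Assume (11) for some $l\ge1$. For small $\varepsilon$, we have $z_{0,l}<\rho$, and $0<z_{i,l}<\rho$ for $i\ge1$. Stationarity in $z_{0,l}$ and in $z_{i,l}$, $1\le i<l$, gives
$$w_lT_{0,l}\ge\tfrac12w_{l+1},\qquad w_l|T_{i,l}|\le\eta w_{l+1}.\tag{12}$$
For $l<q$ this uses $|\partial_t\psi|\le\eta$. For $l=q$ it uses the form of the affine objectives, and we even have
$$w_qT_{0,q}\ge w_{q+1}+\sigma w_0.\tag{13}$$
Thus $T_{0,l}>0$ and $|T_{i,l}|\le2\eta T_{0,l}$.

Write $s=s_l$ and $t=z_{0,l-1}$. Since $z_{l,l}\asymp s$ and $z_{0,l}\le Cs$, the inequality $T_{0,l}>0$ yields
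$$t(t+s)^\nu\le Cs(t+s)^{2\nu},\qquad\text{that is,}\qquad t\le Cs(t+s)^\nu.$$
For $\nu=0$ this says $t\le Cs^\gamma$. For $\nu\ge1$, use $t\le1$ to obtain $t\le Cst+Cs^\gamma$. Hence in both cases $t\le Cs^\gamma=Cs_{l-1}$ when $\varepsilon$ is small. It follows that
$$0<T_{0,l}\le Cs_l^{d-1}.\tag{14}$$

Now let $1\le i<l$ and $t=z_{i,l-1}$. The positive term of $T_{i,l}$ has order $s(t+s)^{2\nu}$, which is at least $s^{d-1}$. On the other hand, $|T_{i,l}|\le C\eta s^{d-1}$. Choose $\eta$ so small that, on each of the $q$ levels, $|T_{i,l}|$ is at most half of the positive term. Then the two terms of $T_{i,l}$ are comparable, so $t\asymp s(t+s)^\nu$. As before, this gives $t\asymp s^\gamma=s_{l-1}$. The induction is complete.

In particular, $\xi_m=z_{0,0}\le C\varepsilon^{\gamma^q}$. Let $\lambda_j$ be the multiplier of the constraint $\xi_j^d\le\xi_{j-1}$, and put $\lambda_{m+1}=w_1/2$. For $j=m,\dots,1$ in turn, we have $\xi_j<\rho$, so stationarity gives
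$$d\,\xi_j^{d-1}\lambda_j\ge\lambda_{j+1}>0.$$
Thus $\lambda_j>0$ and $\xi_{j-1}=\xi_j^d$. Finally, stationarity in $\xi_0$ gives $w_0\ge\lambda_1$. Multiplying these inequalities yields
$$w_1\le Cw_0\,\varepsilon^{\gamma^q(d^m-1)},$$
which also holds for $m=0$. Together with (12), (13) and (14), this gives
$$\sigma w_0<w_qT_{0,q}\le2^{q-1}w_1\prod_{l=1}^qT_{0,l}\le Cw_0\,\varepsilon^{\gamma^q(d^m-1)+b-1}=Cw_0\,\varepsilon^{\underline b-1}.$$
This proves the claim.

*Step 5: conclusion.* For $\sigma\ge C_0\varepsilon^{\underline b-1}$, every perturbed efficient decision is at distance at least $\varepsilon$ from $x^\varepsilon$. By the observation in Step 2, its perturbed image is at distance at least $c\varepsilon$ from $f_0(x^\varepsilon)$.

For (i), take $\pi(z)=\max(\varepsilon-z,0)$ and $\sigma=C_0\varepsilon^{\underline b-1}$. The perturbation then has size $\beta=C_0\varepsilon^{\underline b}$.

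For (ii), let the estimated objective be $\xi_0-\bar Y_nz_{0,q}$, where $\bar Y_n$ is the mean of the signs. Define $\varepsilon$ by $C_0\varepsilon^{\underline b-1}=n^{-1/2}$. On the event $\bar Y_n\ge n^{-1/2}$ we have $\operatorname{ex}(E_0,E_n)\ge c\varepsilon$. By the central limit theorem, this event has probability greater than $0.15$ for large $n$. □

## 6 Condition (VE) and Relaxation

In this section $m=0$, so that $\Gamma_0=\Pi$. The convexity condition of [13] is the following.

**(VE)** For distinct $y,y'\in F_0$ and $0<\lambda<1$, some point of $F_0$ is strictly smaller than $\lambda y+(1-\lambda)y'$ in every component.

Both results below rest on deleting small weights instead of raising them. The deleted objectives cannot amplify the displacement of the minimizer, so the exponent stays linear in $q$.

**Lemma 6.1.** There is $c_0>0$ with the following property. Let $0<\varepsilon\le1$, $x\in\Pi$, and $w\ge0$ with $\max_iw_i=1$. Suppose that
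$$r\in\sum_iw_i\nabla f^i(x)+\mathcal N_\Pi(x),\qquad\|r\|\le c_0\varepsilon^{a-1}.$$
Then there are a nonzero $w'$ with $0\le w'\le w$ and a minimizer $x^1$ of $\langle w',f_0\rangle$ on $\Pi$ with $\|x^1-x\|\le C\varepsilon$. Each nonzero $w_i'$ is at least $c\varepsilon^{a-1}$, and at least $c\varepsilon^{a-d}$ if $f^i$ is non-affine.

**Proof.** Relabel so that $w_1\ge\dots\ge w_k$, and put $w_{k+1}=\|r\|$. Let $n_i$ be the number of non-affine indices below $i$. For a small constant $\kappa\in(0,1)$, define
$$\vartheta_i=\kappa^{i-1}\varepsilon^{(d-1)n_i},\qquad c_0=\kappa^k/2.$$
Then $w_1=\vartheta_1$ and $w_{k+1}<\vartheta_{k+1}$. Let $j$ be the first index with $w_{j+1}<\vartheta_{j+1}$. We have $w_i\ge\vartheta_i$ for $i\le j$, and $w_i<\vartheta_{j+1}$ for $i>j$.

Use the cone (6), with the right side $0$ replaced by an additional free variable. It contains an element with blocks $w_i(1,P_i\nabla f^i(x))$ and additional variable $r$. Apply Lemma 3.2 with the single map that selects this variable and the blocks after $j$.

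The piece $\zeta^0$ provides weights $w'$ supported on $\{1,\dots,j\}$ and vectors $e_i\in\operatorname{range}P_i$, $i\le j$, which satisfy (5) with $w'$ in place of $u'$. Moreover, for $i\le j$,
$$0\le w_i-w_i'\le C\vartheta_{j+1},\qquad\|e_i\|\le C\vartheta_{j+1},$$
with $C$ independent of $\kappa$. For small $\kappa$ we obtain $w_i'\ge\vartheta_i/2$, which gives the asserted lower bounds.

Let $x'$ minimize $\langle w',f_0\rangle$, and put $\Delta=\max_{i\le j}\|P_i(x'-x)\|$. The two stationarity conditions and (2) give
$$c\sum_{i\le j}w_i'\|P_i(x'-x)\|^d\le C\vartheta_{j+1}\Delta.$$
For non-affine $i\le j$ we have $\vartheta_{j+1}\le\varepsilon^{d-1}\vartheta_i$. Hence $\Delta\le C\varepsilon$.

Take $v$ from Lemma 3.3 with $A=\{1,\dots,j\}$. The function $\langle w',f_0\rangle$ has constant slope in direction $v$. This slope is nonnegative by (5), since $x+v\in\Pi$. Therefore $x^1=x'-v\in\Pi$ is also a minimizer, and $\|x^1-x\|\le C\Delta$. □

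**Theorem 3.** Assume (P) with $m=0$, and (VE). Then Theorem 1 holds with $a$ in place of $\overline b$.

**Proof.** It suffices to verify (D$_a$). For $x^0\in S_0$, apply (F1) and Lemma 6.1 with $r=0$. This gives $w'$ and $x^1$.

By (VE), all minimizers of $\langle w',f_0\rangle$ have the same image. Otherwise a point of $F_0$ strictly below the midpoint of two such images would have a smaller weighted value. In particular, $x^1\in S_0$. Under (Nf) the minimizer is unique, by the midpoint argument in Lemma 4.3.

Let $f_0(x)\le f_0(x^1)+\varepsilon^a\mathbf 1$. The argument following (9), with the weight bounds of Lemma 6.1, gives
$$\|P_i(x-x^1)\|+|\langle\ell_i,x-x^1\rangle|\le C\varepsilon\qquad\text{whenever }w_i'>0.$$
By (F4), $x$ lies within $C\varepsilon$ of a point of $\Pi$ at which all these quantities vanish. That point minimizes $\langle w',f_0\rangle$. It therefore has image $f_0(x^1)$, and under (Nf) it equals $x^1$. □

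**Theorem 4.** Assume (P) with $m=0$. Let $\max_j\sup_\Pi|\tilde f^j-f^j|\le\beta$ with $0<\beta\le1/2$, and define the relaxed solution set
$$\hat S=\{x\in\Pi:\text{ there is no }x'\in\Pi\text{ with }\tilde f(x')<\tilde f(x)-2\beta\mathbf 1\}.$$
Then $S_0^W\subset\hat S$ and $\operatorname{ex}(\hat S,S_0^W)\le C\beta^{1/a}$. Consequently, the set $\hat W=\tilde f(\hat S)+[-\beta,\beta]^k$ contains $W_0$ and satisfies $\operatorname{ex}(\hat W,W_0)\le C\beta^{1/a}$.

**Proof.** The inclusion is the relaxation principle of [13, Section 7]: the inequality $\tilde f(x')<\tilde f(x)-2\beta\mathbf 1$ implies $f_0(x')<f_0(x)$.

Let $x\in\hat S$. No $x'$ satisfies $f_0(x')<f_0(x)-4\beta\mathbf 1$. By separation, there is $w\ge0$ with $\max_iw_i=1$ and
$$\langle w,f_0(x)\rangle\le\min_\Pi\langle w,f_0\rangle+4k\beta.$$
Define $\varepsilon$ by $c_0\varepsilon^a=8k\beta$. If $\varepsilon>1$, the assertion follows from the boundedness of $\Pi$. Otherwise, let $\bar x$ minimize
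$$\langle w,f_0\rangle+4k\beta\varepsilon^{-2}\|\cdot-x\|^2$$
on $\Pi$. Then $\|\bar x-x\|\le\varepsilon$. The point $\bar x$ satisfies the hypothesis of Lemma 6.1, with $\|r\|\le8k\beta/\varepsilon=c_0\varepsilon^{a-1}$. By (F1), $x$ lies within $C\varepsilon$ of $S_0^W$. The assertion about $\hat W$ follows because $f_0$ is Lipschitz on $\Pi$. □

We conclude by comparing the two methods at level $0.9$ in the sampling model of Theorem 2(ii), with $m=0$.

By Hoeffding's inequality, $|\bar Y_n|\le2.5/\sqrt n$ with probability at least $0.9$. On this event, the relaxed set $\hat W$ with $\beta=2.5/\sqrt n$ covers $W_0\supset E_0$ and lies within $Cn^{-1/(2a)}$ of $W_0$.

A valid neighborhood $U_{r_n}E_n$, in contrast, always contains a point at distance at least $r_n/2$ from $F_0$. To find one, choose a point of $E_n$ that minimizes an unperturbed objective, and decrease that coordinate by $r_n/2$. By Theorem 2(ii), the neighborhood therefore exceeds $W_0$ by at least $cn^{-1/(2(b-1))}$.

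For quartic objectives, the two orders are
$$n^{-1/(6q+2)}\quad\text{for relaxation},\qquad n^{-1/(6\cdot2^q-6)}\quad\text{for neighborhoods}.$$
Relaxation is strictly better in this model for every $q\ge2$.

## References

[1] K. J. Arrow, E. W. Barankin, D. Blackwell: *Admissible points of convex sets.* In: Contributions to the Theory of Games II, Princeton Univ. Press, 87–91, 1953.

[2] E. M. Bednarczuk: *Hölder-like properties of minimal points in vector optimization.* Control and Cybernetics 31, No. 3, 2002.

[3] J. M. Borwein, G. Li, L. Yao: *Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets.* SIAM J. Optim. 24, 498–527, 2014.

[4] W. Cook, A. M. H. Gerards, A. Schrijver, É. Tardos: *Sensitivity theorems in integer linear programming.* Math. Programming 34, 251–264, 1986.

[5] S. Deng, X. Q. Yang: *Weak sharp minima in multicriteria linear programming.* SIAM J. Optim. 15, 456–460, 2004.

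[6] A. J. Hoffman: *On approximate solutions of systems of linear inequalities.* J. Res. Nat. Bur. Standards 49, 263–265, 1952.

[7] G. C. Pflug: *Stochastic optimization and statistical inference.* In: Stochastic Programming (A. Ruszczyński, A. Shapiro, eds.), Elsevier, 427–482, 2003.

[8] T.-S. Pham, X. D. H. Truong, J.-C. Yao: *The global weak sharp minima with explicit exponents in polynomial vector optimization problems.* Positivity, doi:10.1007/s11117-017-0509-6.

[9] R. T. Rockafellar: *Convex Analysis.* Princeton Univ. Press, 1970.

[10] L. Slot, D. Steurer, M. Wiedmer: *Hesse's redemption: Efficient convex polynomial programming.* arXiv:2511.03440, 2025.

[11] H. Tanabe, E. H. Fukuda, N. Yamashita: *New merit functions for multiobjective optimization and their properties.* arXiv:2010.09333, 2020.

[12] S. A. Vavasis, Y. Ye: *A primal-dual interior point method whose running time depends only on the constraint matrix.* Math. Programming 74, 79–120, 1996.

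[13] S. Vogel: *Random approximations in multiobjective optimization.* Preprint M 14/12, TU Ilmenau, 2014.

[14] T. Wang, J.-S. Pang: *Global error bounds for convex quadratic inequality systems.* Optimization 31, 1–12, 1994.
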